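# Sharp Sample-Size Thresholds for HSIC Sensitivity Maps on Sparse Parities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensitivity map of the Hilbert-Schmidt independence criterion (HSIC) is its gradient with respect to the data matrix. Pérez-Suay and Camps-Valls proposed ranking features by the mean square of this gradient, and approximating it with random Fourier features. We determine how far the choice of Gaussian bandwidth can improve this ranking. Our model is a noisy parity of fixed order $k\ge2$ among $d\to\infty$ uniform binary features, with equal class sizes and a sample size polynomial in $d$. With the mean-distance bandwidth, the ranking has a sharp threshold of order $d^{2k-2}\log d$ samples. With the best bandwidth, the threshold has order $d^{k-1}/\log^{k-2}d$. We find both constants: for noiseless XOR the thresholds are $8d^2\log d$ and $(3+2\sqrt2)d$. Below the second threshold, with high probability, the top $k$ features are irrelevant at every bandwidth simultaneously. Finally, for $k\ge3$ we exhibit a bandwidth at which $\lceil\log^2d\rceil$ random features succeed with $d^k\log^3d$ samples, while the exact map that they approximate still fails with $d^{2k-2}$.

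## 1 Introduction

A response can depend on a group of variables while being independent of each of them. Detecting such interactions is a main reason to use multivariate kernel dependence measures such as HSIC (Gretton et al., 2005). The value of HSIC does not say which variables are responsible. For that purpose, Pérez-Suay and Camps-Valls (2016) differentiated it with respect to every entry of the data matrix, and scored each feature by its mean squared derivative. They also derived the map for a randomized criterion (RHSIC), and reported good feature rankings on satellite data. They did not study how many samples the ranking needs, or how much a better bandwidth or a better approximation could help.

The closest results that we know concern other procedures. Liu and Ruan (2020) recover a pure interaction of order $k$ from order $d^{2k-2}\log d$ samples by optimizing a kernel dependence objective. Liu and Ruan (2024) show that maximizing HSIC can miss relevant features even at the population level. Zhu et al. (2025) study the mean squared partial derivatives of kernel ridge regression on the hypercube. These detect the variables of a degree-$k$ term from $d^{k-1+\delta}$ samples when $\delta>1/2$, and adding a derivative with respect to feature weights allows every $\delta>0$. Their analysis covers more targets than ours, but does not locate a sharp threshold or optimize the bandwidth.

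Work on random features (Rahimi and Recht, 2007) has established rates for approximating kernel derivatives (Szabó and Sriperumbudur, 2019), with the exact derivative as the goal. Xie et al. (2021) observed numerically that sparse random-feature regression can outperform its limiting kernel.

For noisy parities with balanced classes and polynomial sample size, we make three contributions.

- We find the sharp threshold of the sensitivity ranking at each bandwidth above an explicit critical scale. This includes the mean-distance rule.
- We find the sharp threshold over all bandwidths. It has order $d^{k-1}/\log^{k-2}d$, which is below all the guarantees above. The matching lower bound holds even for an oracle that chooses the bandwidth after seeing the data and the answer.
- We show that, for $k\ge3$ and a suitable common bandwidth, RHSIC with few random features needs polynomially fewer samples than HSIC. Improving the approximation can therefore destroy a correct ranking.

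Section 2 defines the scores and the model. Section 3 states the results, Section 4 works out two cases, and Section 5 concludes. The proofs are in Appendix A.

## 2 Feature ranking with HSIC

### 2.1 The sensitivity scores

Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\{\pm1\}^n$ satisfy $\sum_iy_i=0$. The empirical criterion is $\mathrm{HSIC}=n^{-2}\mathrm{Tr}(\mathbf K\mathbf H\mathbf K_y\mathbf H)$. Here $\mathbf H$ is the centering matrix, $K_{im}=\exp(-\|x_i-x_m\|^2/(2\sigma^2))$, and $\mathbf K_y$ is a Gaussian kernel matrix of the labels.

The matrix $\mathbf H\mathbf K_y\mathbf H$ is a positive multiple of $yy^\top$. Hence the sensitivity map and the feature scores are

$$S_{ij}=\frac{\partial\,\mathrm{HSIC}}{\partial X_{ij}}\ \propto\ \sum_my_iy_m(X_{mj}-X_{ij})K_{im},\qquad s_j=\frac1n\sum_iS_{ij}^2. \tag{1}$$

The bandwidth is held fixed in the derivative. The symbol $\propto$ hides a positive factor common to all $i$ and $j$.

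### 2.2 The randomized scores

RHSIC draws independent frequencies $\omega_1,\dots,\omega_D\sim\mathcal N(0,\sigma^{-2}\mathbf I)$ and replaces $K_{im}$ by $D^{-1}\sum_re^{\mathrm i\omega_r^\top(x_i-x_m)}$. Randomizing the label kernel in the same way only changes an almost surely positive factor. Thus

$$\mathrm{RHSIC}\ \propto\ \sum_{r=1}^D|\hat m_r|^2,\qquad \hat m_r=\frac1n\sum_iy_ie^{\mathrm i\omega_r^\top x_i}. \tag{2}$$

The randomized score $\hat s_j$ is the mean squared derivative of (2) with respect to the entries of column $j$.

### 2.3 The parity model

Fix $k\ge2$, $\theta\in(0,1]$ and $\gamma\in(0,1)$. Throughout, $d\to\infty$ and $n$ is even, with $d^\gamma\le n\le d^{1/\gamma}$. Logarithms are natural.

Let $A$ be a set of $k$ *relevant* features. The entries of $\mathbf X$ are independent uniform signs, and

$$y_i=z_i\prod_{a\in A}X_{ia},$$

where the $z_i$ are further independent signs with mean $\theta$. Call this law $\mathbb P_0$. We work under $\mathbb P=\mathbb P_0(\,\cdot\mid\sum_iy_i=0)$, which amounts to drawing $n/2$ examples from each class. "With high probability" (w.h.p.) means with $\mathbb P$-probability tending to one.

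A ranking *recovers* $A$ if every relevant feature strictly outscores every irrelevant one. It *misses* $A$ if every relevant feature is strictly outscored by at least $k$ irrelevant ones. In that case none of the top $k$ features is relevant.

## 3 Thresholds for the sensitivity maps

### 3.1 The threshold at a given bandwidth

Put

$$\rho=\tanh(\sigma^{-2}),\qquad \ell=\sqrt{\frac{\log n}{d}},\qquad t_*=2-\sqrt2 .$$

On the hypercube, $K_{im}=(1+\rho)^{-d}\prod_l(1+\rho X_{il}X_{ml})$. For a sign $x$ we have $(x-1)(1+\rho x)=(1-\rho)(x-1)$. So (1) gives $S_{ij}\propto X_{ij}\sum_{m\ne i}T^j_{im}$, where

$$T^j_{im}=y_iy_m(X_{ij}X_{mj}-1)\prod_{l\ne j}(1+\rho X_{il}X_{ml}).$$

Consequently $s_j\propto Q_j:=\Delta_j+U_j$, with

$$\Delta_j=\sum_{i\ne m}(T^j_{im})^2,\qquad U_j=\sum_{i,m,m'\ \mathrm{distinct}}T^j_{im}T^j_{im'}. \tag{3}$$

The labels cancel in $\Delta_j$. For wide kernels, $U_j$ is governed by a signal and a chance marginal correlation, respectively

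$$\mu=\theta^2n\rho^{2k-2},\qquad \xi_j=n^{-1/2}\sum_iy_iX_{ij}.$$

The signal must exceed the largest $\xi_j^2$, which is about $2\log d$.

**Theorem 1.** *In the model of Section 2.3, fix $0<t<t_*$ and $\varepsilon\in(0,1)$. With high probability, the following holds for all $\sigma$ with $\sigma^{-2}\le t\ell$. The scores $s_j$ recover $A$ if $\theta^2n\sigma^{-4(k-1)}\ge(2+\varepsilon)\log d$, and they miss $A$ if $\theta^2n\sigma^{-4(k-1)}\le(2-\varepsilon)\log d$.*

Pérez-Suay and Camps-Valls (2016, Section 4.1) set $\sigma$ to the mean distance between examples. Here this gives $\sigma^2=(2+o(1))d$ w.h.p. Since Theorem 1 is uniform in $\sigma$, this rule has the sharp threshold

$$n_{\rm mean}=2\theta^{-2}(2d)^{2k-2}\log d.$$

### 3.2 The threshold over all bandwidths

Narrowing the kernel increases $\mu$, but also concentrates weight on the closest pairs of examples. At $\rho=t\ell$, the largest off-diagonal kernel entry is about $n^{2t-t^2/2}$ times the expected entry. It matches an expected row sum when $2t-t^2/2=1$, which first happens at $t=t_*$. The next theorem shows that narrowing the kernel further cannot lower the threshold.

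**Theorem 2.** *In the model of Section 2.3, fix $\varepsilon\in(0,1)$ and let*

$$n_*=\frac{2\log d}{\theta^2}\left(\frac{d}{(6-4\sqrt2)(k-1)\log d}\right)^{k-1}.$$

1. *If $n\ge(1+\varepsilon)n_*$, then w.h.p. the scores $s_j$ recover $A$ at $\sigma^{-2}=t\ell$, for a constant $t<t_*$ depending only on $k$ and $\varepsilon$.*
2. *If $n\le(1-\varepsilon)n_*$, then w.h.p. the scores $s_j$ miss $A$ for every $\sigma>0$ simultaneously.*

The domination of an exponential sum by its extreme terms is familiar from the random energy model (Derrida, 1981). Expanding a kernel in Walsh characters is also standard; see, for example, Zhu et al. (2025). The main work here is to exclude all bandwidths at once. Wide kernels favour irrelevant features with large $\xi_j^2$. Narrow kernels favour irrelevant features that happen to separate the closest pairs. We prove that these two failure ranges overlap.

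### 3.3 Random features can beat the exact map

**Theorem 3.** *In the model of Section 2.3, let $\sigma^2=d/(3\log\log d)$ and $D=\lceil\log^2d\rceil$. If $n\ge d^k\log^3d$, then w.h.p. the randomized scores $\hat s_j$ recover $A$. If $n\le d^{2k-2}$, then w.h.p. the exact scores $s_j$ at the same bandwidth miss $A$.*

For $k\ge3$ both conclusions hold on a polynomially wide range of $n$. Yet for fixed data, the randomized map converges almost surely to the exact one as $D\to\infty$.

The explanation is that squaring a sum over frequencies produces terms that pair a frequency with itself. These terms vanish in the limit $D\to\infty$. With the parameters of Theorem 3 they dominate, and a relevant feature scores asymptotically three times as much as an irrelevant one.

## 4 Two worked cases

The table specializes the theorems to noiseless labels. All entries are asymptotic.

| Ranking | $k=2$ (XOR) | $k=3$ | Status |
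|---|---|---|---|
| HSIC, mean-distance bandwidth | $8d^2\log d$ | $32d^4\log d$ | sharp |
| HSIC, best bandwidth | $(3+2\sqrt2)\,d$ | $\frac{17+12\sqrt2}{8}\,d^2/\log d$ | sharp |
| RHSIC as in Theorem 3 | $d^2\log^3d$ | $d^3\log^3d$ | sufficient |

The constant $3+2\sqrt2\approx5.83$ comes from the term $\Delta_j$. If features are ranked by $U_j$ alone, Lemma 2 below allows any $t^2<1/2$. The proof of Theorem 1 then shows that $(4+\varepsilon)d$ samples suffice for XOR.

## 5 Conclusions

On balanced noisy parities, tuning the Gaussian bandwidth lowers the sample exponent of the sensitivity ranking from $2k-2$ to $k-1$, and no tuning rule improves the constant in Theorem 2. Theorem 3 shows that closeness to the exact map can be the wrong way to judge its randomized version.

The lower bounds concern the score (1). They are not information-theoretic, since exhaustive search over $k$-subsets needs only $O(\log d)$ samples. We have not determined the best threshold for RHSIC, nor the thresholds for other kernels or for absolute values in place of squares.

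## A Proofs

### A.1 Preliminaries

We first recall the standard results that we use.

- **Hypercontractivity** (Bonami; see O'Donnell, 2014, Chapter 9). A polynomial $P$ of degree at most four in independent uniform signs satisfies $\|P\|_p\le(p-1)^2\|P\|_2$ for $p\ge2$.
- **Markov's polynomial inequality.** A real polynomial of degree at most $m$ on an interval of length $L$ satisfies $\max|P'|\le2m^2L^{-1}\max|P|$.
- **Binomial estimates.** Let $R$ be a sum of $m$ independent uniform signs. Then $\mathbb Ee^{(1-\delta)R^2/(2m)}\le\delta^{-1/2}$ for $0<\delta<1$. If $x\to\infty$ and $x=o(\sqrt m)$, then $\Pr(R\ge x\sqrt m)=e^{-(1/2+o(1))x^2}$. The binomial distribution function is log-concave on the integers.
- **Weighted chi-square tails** (Laurent and Massart, 2000). For $\alpha_r\ge0$, $x>0$ and independent standard normals $g_r$, we have $|\sum_r\alpha_r(g_r^2-1)|\le2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x$ with probability at least $1-2e^{-x}$.

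The conditioning on balance is handled by three facts.

**(B1)** $\mathbb P\le(n+1)\mathbb P_0$.

**(B2)** Fix $a\in A$. Under $\mathbb P$, the vector $z$ and the columns other than $a$ keep their joint law, and $y$ is a uniform balanced vector independent of them. Given them, column $a$ is the entrywise product of $y$ with a fixed sign vector. This holds because, under $\mathbb P_0$, $y$ is uniform and independent of those variables.

**(B3)** Let $u$ be the entrywise product of a uniform balanced vector with a fixed sign vector. For a pair $e=\{i,m\}$ write $u_e=u_iu_m$. Then, for every fixed set $\mathcal E$ of pairs,

$$\mathbb E\Big(\sum_{e\in\mathcal E}u_e\Big)^2\le5|\mathcal E|.$$

Indeed, for $e\ne e'$, the value of $|\mathbb Eu_eu_{e'}|$ is $1/(n-1)$ if the pairs meet and $3/((n-1)(n-3))$ otherwise. Each pair meets $2(n-2)$ others and is disjoint from $\binom{n-2}2$.

By (B2) and $k\ge2$, every $\xi_j$ is a normalized sum of independent uniform signs, and those with $j\notin A$ are independent. So w.h.p.

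$$\max_j\xi_j^2\le(2+o(1))\log d,\qquad \max_{a\in A}\xi_a^2=o(\log d). \tag{4}$$

Moreover, for fixed $c<2$,

$$L_c:=\#\{b\notin A:\xi_b^2\ge c\log d\}\ \text{ is binomial, with }\mathbb EL_c\to\infty. \tag{5}$$

We write $V\prec V'$ if, for each fixed $\delta>0$, w.h.p. $|V|\le n^\delta V'$ for all features and all $\rho$ in the stated range at once.

**Lemma 1.** *Consider polynomially many random polynomials $P(\rho)$ of degree at most $2d$ on a deterministic interval. Suppose that under $\mathbb P_0$, conditionally on some of the variables, each $P(\rho)$ has degree at most four in independent uniform signs, with conditional $L^2$ norm $\nu(\rho)$. Then $\sup_\rho|P|\prec\sup_\rho\nu$.*

*Proof.* By Markov's polynomial inequality, $\sup|P|$ is at most twice the maximum over an equally spaced grid of $8d^2+1$ points. At each grid point, hypercontractivity gives $\mathbb P_0(|P|>n^\delta\nu/2)=O(n^{-p\delta})$ for every fixed $p$. Take $p$ large, and apply a union bound and (B1). □

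For a set $F$ of features, let $W^F$ be the matrix with zero diagonal and off-diagonal entries

$$W^F_{im}=\prod_{l\notin F}(1+\rho X_{il}X_{ml}).$$

When $\rho=o(1)$, adding or removing a bounded number of features multiplies each entry by $1+O(\rho)$.

### A.2 Wide kernels

**Lemma 2.** *Fix any $t>0$ and put $\eta=n^{t^2-1/2}+d^{-1/2}$. For $\rho\le t\ell$,*

$$n^{-2}U_j-\big(\xi_j^2-2+\mu\,1_{\{j\in A\}}\big)\prec(1+\mu)\eta .$$

*Proof.* Let $N=\mathbf 1\mathbf 1^\top-\mathbf I$. For $W=W^F$, let $G$ be the off-diagonal part of the matrix square $W^2$, and let

$$\Pi^2=\sum_{i,m,m'\ \mathrm{distinct}}W_{im}^2W_{im'}^2 .$$

Matrix norms in this proof are Frobenius norms.

*Step 1: two norm bounds.* We claim that, for $F=A\cup\{j\}$,

$$\|G-nN\|+\Pi\prec n^2\eta. \tag{6}$$

First take $F=A$. For distinct indices, independence of the columns gives

$$\mathbb EW_{im}W_{im'}=1,\qquad \mathbb EW_{im}^2W_{im'}^2=(1+\rho^2)^{2(d-k)},$$

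$$\mathbb EW_{im}W_{im'}W_{i'm}W_{i'm'}=(1+\rho^4)^{d-k}.$$

Therefore

$$\mathbb E\Pi^2\le n^3e^{2d\rho^2},\qquad \mathbb E\|G-(n-2)N\|^2\le n^3e^{2d\rho^2}+n^4(e^{d\rho^4}-1). \tag{7}$$

Each of these two norms is the norm of a vector $V(\rho)=\sum_q\rho^qV_q$, where the coordinates of $V_q$ are nonnegative combinations of products of independent uniform signs. Hence $\mathbb E\langle V_q,V_{q'}\rangle\ge0$. For $t'>t$, Cauchy–Schwarz now gives

$$\mathbb E\sup_{\rho\le t\ell}\|V(\rho)\|^2\le\frac{\sum_q(t'\ell)^{2q}\,\mathbb E\|V_q\|^2}{1-(t/t')^2}\le\frac{\mathbb E\|V(t'\ell)\|^2}{1-(t/t')^2}.$$

At $\rho=t'\ell$, the bounds in (7) are $O(n^{3+2t'^2}+n^4d^{-1}\log^2n)$. Since $t'$ can be arbitrarily close to $t$ and $\|N\|\le n$, this proves (6) for $F=A$.

Adding $j$ to $F$ multiplies $\Pi$ by $1+O(\rho)$. As all entries are nonnegative, it changes $G$ by $O(\rho\|G\|)\prec\rho n^2(1+\eta)\prec n^2\eta$ in norm. So (6) holds for all $j$ at once.

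*Step 2: expansion in the columns of $F=A\cup\{j\}$.* For $J\subseteq F$, define the sign vector $f_J$ by $(f_J)_i=y_i\prod_{l\in J}X_{il}$. Put $c_J=\rho^{|J|-1}$ if $j\in J$, and $c_J=-\rho^{|J|}$ otherwise. Then $T^j_{im}=W_{im}\sum_Jc_J(f_J)_i(f_J)_m$, so

$$U_j=\sum_{J,J'}c_Jc_{J'}\Gamma(f_J,f_{J'}),\qquad \Gamma(f,g)=\sum_{i,m,m'\ \mathrm{distinct}}f_if_mg_ig_{m'}W_{im}W_{im'}.$$

We have $f_A=z$. Also $\theta^2nc_A^2$ equals $\mu$ if $j\in A$, and $\rho^2\mu$ otherwise.

Under $\mathbb P_0$, condition on $z$ and the columns outside $F$. The vectors $f_J$ with $J\ne A$ are then pairwise independent uniform sign vectors. We apply Lemma 1 and (6) to the terms of the expansion.

*Step 3: terms with $J\ne J'$.* If neither set is $A$, the monomials in $\Gamma$ are distinct. Its conditional norm is then $\Pi$, so $\Gamma\prec n^2\eta$.

If $J'=A$, then $\Gamma(f_J,z)=\sum_{i\ne m}(f_J)_i(f_J)_mW_{im}p_{im}$, where $p_{im}=z_i\sum_{m'\ne i,m}z_{m'}W_{im'}$. Since $p_{im}^2\le n\sum_{m'\ne i,m}W_{im'}^2$, the conditional norm is at most $\sqrt{2n}\,\Pi$. Hence $c_A\Gamma(f_J,z)\prec\sqrt\mu\,n^2\eta$. The case $J=A$ is symmetric.

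*Step 4: terms with $J=J'$.* Here

$$\Gamma(f,f)=n\big((\mathbf 1^\top f)^2-n\big)+f^\top(G-nN)f.$$

For $J\ne A$, the last term has conditional norm $\sqrt2\|G-nN\|$, so it is $\prec n^2\eta$. The first term equals $-n^2$ for $J=\emptyset$, by balance, and $n^2(\xi_j^2-1)$ for $J=\{j\}$. Every other $J\ne A$ has $c_J^2\le\rho^2$ and $(\mathbf 1^\top f_J)^2\prec n$, so it contributes $\prec n^2\eta$.

For $J=A$, we have $\mathbf 1^\top z-\theta n\prec\sqrt n$ and $|z^\top(G-nN)z|\le n\|G-nN\|$. Thus $\Gamma(z,z)-\theta^2n^3\prec n^3\eta$. Multiplying by $c_A^2$ gives $n^2\mu1_{\{j\in A\}}$, with error $\prec n^2\mu\eta$. Summing the boundedly many terms proves the lemma. □

For the other part of (3), checking the four possible values of $(X_{ij}X_{mj},X_{ib}X_{mb})$ gives, for $j\ne b$,

$$\Delta_b-\Delta_j=2(1+\rho)^2\sum_{i\ne m}\big(W^{\{j,b\}}_{im}\big)^2(X_{ij}X_{mj}-X_{ib}X_{mb}). \tag{8}$$

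**Lemma 3.** *Fix $t\in[1/2,1]$. For $\rho\le t\ell$, we have $\Delta_b-\Delta_j\prec n^{4t-t^2}$.*

*Proof.* Under $\mathbb P_0$, given the other columns, (8) has squared $L^2$ norm $O(\sum_{i\ne m}(W^A_{im})^4)$. By Lemma 1, it suffices to show that this sum is $\prec n^{8t-2t^2}$.

Write $\sum_{l\notin A}X_{il}X_{ml}=g_{im}\sqrt{d\log n}$, and fix a small $\delta>0$. By the exponential moment bound, w.h.p.

$$\sum_{i\ne m}n^{(1-\delta)g_{im}^2/2}\le n^{2+\delta}.$$

In particular, all $|g_{im}|\le2+O(\delta)$. For $\rho=\tau\ell$ with $\tau\le t$, we then have, uniformly,

$$W^A_{im}=(1-\rho^2)^{(d-k)/2}\exp\big(\sigma^{-2}g_{im}\sqrt{d\log n}\big)=n^{\tau g_{im}-\tau^2/2+o(1)}.$$

It follows that

$$\sum_{i\ne m}(W^A_{im})^4\le n^{2+O(\delta)}\max_{0\le\tau\le t,\ |g|\le2}n^{4\tau g-2\tau^2-g^2/2}.$$

The maximum of the last exponent over $g$ is $6\tau^2$ for $\tau\le1/2$, and $8\tau-2\tau^2-2$ for $\tau\ge1/2$. This is increasing on $[0,1]$, which proves the claim. □

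*Proof of Theorem 1.* We may assume $t\ge1/2$. Since $t<t_*$, we have $t^2<1/2$ and $4t-t^2<2$. Lemmas 2 and 3 give, w.h.p. and uniformly over $a\in A$, $b\notin A$ and $\rho\le t\ell$,

$$n^{-2}(Q_a-Q_b)=\mu+\xi_a^2-\xi_b^2+o(1+\mu). \tag{9}$$

In the range of the theorem, $\rho\le\sigma^{-2}$ and $\mu=(1+o(1))\theta^2n\sigma^{-4(k-1)}$. Recovery follows from (4). Missing follows from (4) and (5) with $c=2-\varepsilon/2$. □

### A.3 Narrow kernels

Fix a large integer $M$. We first let $d\to\infty$ and then $M\to\infty$. Constants $C$ do not depend on $M$. Put $B=M4^M$ and $d'=d-1-B$, and let $\Phi$ be the distribution function of $\mathrm{Bin}(d',1/2)$. Let $h$ be the least integer with $\binom n2\Phi(h)\ge M$.

For fixed $g>0$,

$$\Phi\big(d/2-(g/2)\sqrt{d\log n}\big)=n^{-g^2/2+o(1)}.$$

Hence $h=d/2-(1+o(1))\sqrt{d\log n}$. The chord of $\log\Phi$ from the point $g=2.2$ to $h-B$ has slope $(4.2+o(1))\ell$. The chord from $h$ to the point $g=1.8$ has slope $(3.8+o(1))\ell$.

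By log-concavity, the increments of $\log\Phi$ are therefore at most $4.4\ell$ to the right of $h-B$, and at least $3.6\ell$ to the left of $h$. Writing $\nu(r)=\binom n2\Phi(h+r)$, we obtain $\nu(0)\to M$, $\nu(-B)\to M$, and

$$\nu(r)\le\nu(0)e^{4.4\ell r}\quad(r\ge0),\qquad \nu(r)\le\nu(0)e^{3.6\ell r}\quad(r\le0). \tag{10}$$

Define

$$\beta=\frac4{\sigma^2},\qquad \lambda=e^{-\beta/2}=\frac{1-\rho}{1+\rho},\qquad w=(1+\rho)^{d-1}\lambda^h.$$

Since $w=(1+\rho)^{-1}(1-\rho^2)^{d/2}\lambda^{h-d/2}$, we have, uniformly for bounded $t$,

$$w^2=n^{4t-t^2+o(1)}\qquad\text{at }\rho=t\ell. \tag{11}$$

For $a\in A$ and $b\notin A$, let $u$ and $v$ be columns $a$ and $b$. Let $h'_e$ be the Hamming distance between the two examples of the pair $e$, computed outside $\{a,b\}$. Then (8) becomes

$$\Delta_b-\Delta_a=4w^2\sum_ee^{-\beta(h'_e-h)}(u_e-v_e). \tag{12}$$

Note that $0.58<t_*<0.59$.

**Lemma 4.** *Fix $a\in A$. With probability at least $1-CM^{-1/2}-o(1)$, there are $k$ irrelevant features $b$ such that*

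1. *$\Delta_b-\Delta_a\ge Mw^2$ for all $\rho\in[0.58\ell,1)$;*
2. *$|U_a|+|U_b|\le w^2$ for all $\rho\in[\sqrt2\ell,1)$.*

*Proof.* It suffices to find one such feature in a given block $\mathcal B$ of $B$ irrelevant features, and then to use $k$ disjoint blocks.

*Step 1: choosing $b$.* Let $h_e$ be the Hamming distance outside $\mathcal B\cup\{a\}$. Call $e$ *close* if $h_e\le h$. By (B2), the $h_e$ are pairwise independent with distribution function $\Phi$. With probability at least $1-C/M-o(1)$, the following hold.

- The number of close pairs lies in $[M/2,2M]$, by Chebyshev's inequality.
- Every close pair has $h_e\le h-B$, since $\nu(0)-\nu(-B)\to0$.
- The close pairs are disjoint, since $n^3\Phi(h)^2\to0$.

Given the columns outside $\mathcal B\cup\{a\}$, and on this event, each feature of $\mathcal B$ independently takes opposite values on every close pair with probability at least $4^{-M}$. So some feature does, except with probability $e^{-M}$. Let $b$ be the first one. All expectations in Step 2 are restricted to the event that these requirements hold.

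*Step 2: the first assertion.* Condition on $z$, on the value of $b$, and on all columns except $a$ and $b$. Then (B3) applies to $u$, and $v$ is uniform among sign vectors with $v_e=-1$ on the close pairs.

For a pair that is not close, $v_e$ is, up to sign, a product of two distinct free signs. At most four pairs share the same product. Hence, for any set $\mathcal E$ of such pairs determined by the conditioning,

$$\mathbb E\Big|\sum_{e\in\mathcal E}(u_e-v_e)\Big|\le C\sqrt{|\mathcal E|}. \tag{13}$$

We have $h_e\le h'_e\le h_e+B$. A close pair therefore has weight at least one in (12), and $u_e-v_e=1+u_e\ge0$. For every $\beta$, the close pairs contribute at least $M/2-|\sum_{\rm close}u_e|$ to the sum in (12). The last term has expectation at most $C\sqrt M$.

The other pairs contribute

$$\int_0^\infty Z(r)\,\beta e^{-\beta r}\,dr,\qquad Z(r)=\sum_{e:\ h_e>h,\ h'_e\le h+r}(u_e-v_e).$$

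The expected number of terms in $Z(r)$ is at most $\nu(r)-\nu(0)$. By (10) and (13), $\mathbb E|Z(r)|\le C\sqrt{M(e^{4.4\ell r}-1)}$.

If $\rho\ge0.58\ell$, then $\beta\ge4\rho\ge2.3\ell$, and so $\beta e^{-\beta r}\le Cr^{-1}e^{-2.25\ell r}$. Thus

$$\mathbb E\sup_{\beta\ge2.3\ell}\Big|\int_0^\infty Z(r)\beta e^{-\beta r}dr\Big|\le C\sqrt M\int_0^\infty\frac{\sqrt{e^{4.4x}-1}}{x}\,e^{-2.25x}\,dx .$$

The last integral is finite. So the sum in (12) is at least $M/4$ for all these $\beta$, except with probability $CM^{-1/2}$.

*Step 3: the second assertion.* For $j\in\mathcal B\cup\{a\}$ we have $|T^j_{im}|\le2(1+\rho)^{d-1}\lambda^{h_{im}}$. Hence

$$|U_j|\le4w^2\Lambda,\qquad \Lambda=\sum_{i,m,m'\ \mathrm{distinct}}\lambda^{h_{im}+h_{im'}-2h}.$$

Now $\mathbb E\lambda^{h_e}=(1+\rho)^{-d'}$. At $\rho=\sqrt2\ell$, pairwise independence and (11) give

$$\mathbb E\Lambda\le(1+o(1))\,n^3w^{-2}=n^{5-4\sqrt2+o(1)}\to0.$$

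So w.h.p. $\Lambda\le1/8$ at this value of $\rho$. Every exponent in $\Lambda$ must then be positive, and $\Lambda$ decreases as $\rho$ increases. □

Near the critical bandwidth we also need features with large $\xi_b^2$ for which (12) is much smaller than $Mw^2$.

**Lemma 5.** *Fix $a\in A$ and $c<2$. With probability at least $1-CM^{-1/8}-o(1)$, there are $k$ irrelevant features $b$ such that $\xi_b^2\ge c\log d$ and $|\Delta_b-\Delta_a|\le M^{7/8}w^2$ for all $\rho\in[0.58\ell,0.59\ell]$.*

*Proof.* Fix $b\notin A$ and put $\zeta_i=y_iv_i$, so that $\xi_b$ is a function of $\zeta$. By (B2), three objects are independent: $\zeta$, $y$, and the collection consisting of $z$ and the columns outside $\{a,b\}$. Given the first and third, (B3) applies to both $u$ and $v$.

The sum in (12) equals $\int_{\mathbb R}Z(r)\beta e^{-\beta r}dr$, where now $Z(r)=\sum_{h'_e\le h+r}(u_e-v_e)$. Let $R(r)$ be the number of terms in $Z(r)$. It is independent of $\zeta$, and $\mathbb ER(r)\le\nu(r)$ because $d-2\ge d'$. Since $R(r)$ is an integer, $R(r)^{1/2}\le R(r)^{3/4}$. By (B3) and Jensen's inequality,

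$$\mathbb E\big[|Z(r)|\,\big|\,\zeta\big]\le C\min\{\nu(r)^{1/2},\nu(r)^{3/4}\}.$$

By (10), this is at most $CM^{1/2}e^{2.2\ell r}$ for $r\ge0$, and at most $CM^{3/4}e^{-2.7\ell|r|}$ for $r\le0$.

In the stated range, $2.3\ell\le\beta\le2.4\ell$. So $\beta e^{-\beta r}$ is at most $2.4\ell e^{-2.3\ell r}$ for $r\ge0$, and at most $2.4\ell e^{2.4\ell|r|}$ for $r\le0$. Integration gives

$$\mathbb E\Big[\sup_\rho w^{-2}|\Delta_b-\Delta_a|\ \Big|\ \zeta\Big]\le CM^{3/4}.$$

Among the $L_c$ features in (5), the expected number that violate the required bound is therefore at most $CM^{-1/8}\mathbb EL_c$. This number exceeds $\mathbb EL_c/4$ with probability at most $4CM^{-1/8}$. Since w.h.p. $L_c\ge\mathbb EL_c/2\to\infty$, the lemma follows. □

### A.4 Proof of Theorem 2

At $\rho=t\ell$, the signal is $\mu=\theta^2n(t^2\log n/d)^{k-1}$, which increases with $n$. We have $t_*^2=6-4\sqrt2$ and $\log n_*=(k-1+o(1))\log d$. At $n=n_*$ the signal is therefore

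$$(2+o(1))(t/t_*)^{2k-2}\log d.$$

Part 1 follows from Theorem 1, with $t<t_*$ close enough to $t_*$.

For part 2, choose $t_1\in(t_*,0.59)$ so close to $t_*$ that $\mu\le(2-\varepsilon)\log d$ for all $\rho\le t_1\ell$ and large $d$. Fix $a\in A$, and work on the events of Lemma 4 and of Lemma 5 with $c=2-\varepsilon/2$. We show that, at every $\rho\in(0,1)$, at least $k$ irrelevant features outscore $a$.

*Range 1: $\rho\le0.58\ell$.* This follows from (4), (5) and (9).

*Range 2: $0.58\ell\le\rho\le t_1\ell$.* Since $t_1^2<1/2$, Lemma 2 and (4) give, w.h.p. for all $b\notin A$,

$$U_b-U_a\ge n^2\big(\xi_b^2-(2-3\varepsilon/4)\log d\big).$$

If $Mw^2\ge2n^2\log d$, the features from Lemma 4 have $Q_b>Q_a$. Otherwise the features from Lemma 5 satisfy

$$Q_b-Q_a\ge\big(\varepsilon/4-2M^{-1/8}\big)n^2\log d,$$

which is positive for large $M$.

*Range 3: $\rho=t\ell$ with $t_1\le t\le\sqrt2$.* Here $\mu=O(\log d)$. On this compact interval,

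$$4t-t^2>\max\{2,\ 3/2+t^2\}.$$

Cover it by finitely many intervals $[t',t'']$ with $4t'-t'^2>\max\{2,3/2+t''^2\}$. On each of them, Lemma 2 gives $U_j\prec n^2+n^{3/2+t''^2}$. By (11), w.h.p. $U_j=o(w^2)$ uniformly. So the features from Lemma 4 have $Q_b>Q_a$.

*Range 4: $\rho\ge\sqrt2\ell$.* The features from Lemma 4 have $Q_b-Q_a\ge(M-1)w^2>0$.

After a union bound over $a\in A$, the exceptional probability is at most $CM^{-1/8}+o(1)$. As $M$ is arbitrary, it tends to zero. □

### A.5 Proof of Theorem 3

Put $q=d/\sigma^2=3\log\log d$. If $n\le d^{2k-2}$, then $n\sigma^{-4(k-1)}\le q^{2k-2}=o(\log d)$. Also $\sigma^{-2}=o(\ell)$. So the exact scores miss $A$, by Theorem 1.

Now let $n\ge d^k\log^3d$. Write $\omega_r=g_r/\sigma$, where $g_r$ is standard normal, and put $\psi_{ir}=\sin(\omega_r^\top x_i-\arg\hat m_r)$. Differentiating (2) gives

$$\hat s_j\ \propto\ \sum_{r,r'}g_{rj}|\hat m_r|\ \Psi_{rr'}\ g_{r'j}|\hat m_{r'}|,\qquad \Psi_{rr'}=\frac2n\sum_i\psi_{ir}\psi_{ir'}. \tag{14}$$

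*Step 1: $\Psi$ is close to the identity.* By Gaussian tail bounds, w.h.p. and uniformly in the indices,

$$|\omega_{rl}|\le d^{-1/3},\qquad \|\omega_r\|^2=q+o(1),\qquad \omega_r^\top\omega_{r'}=o(1)\quad(r\ne r').$$

Condition on such frequencies and on $y$. The rows are then independent, with densities $1+\theta y_i\prod_{a\in A}x_a$ relative to the uniform law.

Let $\hat\varphi(\omega)=n^{-1}\sum_ie^{\mathrm i\omega^\top x_i}$. Consider the frequencies $\omega_r+\omega_{r'}$ for all $r,r'$, and $\omega_r-\omega_{r'}$ for $r\ne r'$. By balance, at each of them

$$\mathbb E\hat\varphi(\omega)=\prod_l\cos\omega_l=e^{-\|\omega\|^2/2+o(1)}=O(e^{-q}).$$

By Hoeffding's inequality, w.h.p. all these values of $\hat\varphi$, and all the $\hat m_r$, are within $O(\sqrt{\log D/n})$ of their means. By the product formula for sines, each entry of $\Psi-\mathbf I$ is at most twice the largest of these $|\hat\varphi(\omega)|$ in absolute value. Hence

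$$\|\Psi-\mathbf I\|_{\rm op}=O\big(De^{-q}+D\sqrt{\log D/n}\big)=o(1).$$

*Step 2: the remaining sum.* Put $p_r=\prod_{a\in A}g_{ra}$. Then

$$|\mathbb E\hat m_r|=\theta\prod_{a\in A}|\sin\omega_{ra}|\prod_{l\notin A}\cos\omega_{rl}=(1+o(1))\,\theta\sigma^{-k}e^{-q/2}|p_r|.$$

The sampling error is $o(\sigma^{-k}e^{-q/2})$, because $\sigma^{2k}e^qn^{-1}\log D\le q^{-k}\log D\to0$. So (14) becomes, uniformly in $j$,

$$\hat s_j\ \propto\ \frac{1+o(1)}D\sum_rg_{rj}^2\big(|p_r|+o(1)\big)^2. \tag{15}$$

With high probability, $D^{-1}\sum_rp_r^2\to1$, $\sum_rp_r^4=O(D)$ and $\max_rp_r^2=O(\log^kD)$. Apply the chi-square bound with $x=2\log d$ twice: first with $\alpha_r=1/D$, and then, for $j\notin A$ and conditionally on the $p_r$, with $\alpha_r=p_r^2/D$. Since $D\ge\log^2d$, w.h.p.

$$\max_j\Big|\frac1D\sum_rg_{rj}^2-1\Big|=o(1),\qquad \max_{j\notin A}\Big|\frac1D\sum_rg_{rj}^2p_r^2-1\Big|=o(1).$$

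For $j\in A$, the law of large numbers gives $D^{-1}\sum_rg_{rj}^2p_r^2\to\mathbb Eg^4=3$. By Cauchy–Schwarz, the $o(1)$ inside (15) does not affect these limits. The right side of (15) thus tends to $3$ for relevant features and, uniformly, to $1$ for irrelevant ones. □
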